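# Convergence and Divergence of the Smoothest Density with Prescribed Moments

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fix $m\ge1$, let $f$ be a density on $[0,1]$, and let $f_n$ minimize $\|g^{(m)}\|_{L^2}$ among the densities $g$ with the first $n$ moments of $f$. We determine how much smoothness of $f$ guarantees that $f_n\to f$. If $f^{(m-1)}$ has modulus of continuity $O(t^{1/2}\log^{m-1/2}(1/t))$, then $f_n\to f$ in $L^2$. For every modulus whose ratio to this one tends to infinity, some density obeying it has $\limsup\|f_n-f\|_{L^1}=2$. If $f^{(m-1)}$ is Hölder continuous of order $\alpha\in[1/2,1]$, the $L^2$ error is $O(n^{-(m-1+\alpha)})$, which is optimal for that class. The divergence is caused by nonnegativity, since it occurs for densities that the unconstrained minimizer recovers.

**KEYWORDS:** Moment, Sobolev Space, Nonnegativity Constraint, Modulus of Continuity.

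## 1. INTRODUCTION

A probability density $f$ on $[0,1]$ is determined by its moments

$$c_i=\int_0^1t^if(t)\,dt,\qquad i=0,1,2,\cdots,$$

but finitely many of them leave infinitely many candidates. The classical theory singles out discrete representing measures (cf. Kreĭn and Nudel′man (1977)). Hong and Kim (1995) made the opposite choice and selected the least rough density. Fix $m\ge1$, let $W_m^2$ be the Sobolev space of functions on $[0,1]$ with $m$ derivatives in $L^2$, and put $J(g)=\int_0^1(g^{(m)})^2$.

**Problem (P$_n$)**

$$\begin{array}{ll}\textit{Minimize}&J(g)\quad\textit{on}\quad W_m^2\\ \textit{subject to:}&\int_0^1t^ig(t)\,dt=c_i,\quad i=0,\cdots,n,\qquad\textit{and}\quad g\ge0.\end{array}$$

They proved that there is exactly one solution when $n\ge m-1$ and $(c_1,\cdots,c_n)$ is interior to the moment space, as the moments of a density always are. We denote this solution by $f_n$ and ask whether it tends to $f$.

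If $f\in W_m^2$, then $J(f_n)\le J(f)$, and polynomial approximation gives convergence, as in Talenti (1987) and Gerth et al. (2021). The $L^1$ convergence of maximum entropy estimates in Borwein and Lewis (1991b) likewise concerns densities at which the objective is finite. For general moment estimates only weak\* convergence is automatic (Borwein and Lewis (1991a)).

However, $m$ is chosen without knowing $f$, and $J(f)$ may be infinite. For linear methods such an oversmoothing penalty is largely harmless. This was shown by Natterer (1984) for Tikhonov regularization and by Narcowich, Ward and Wendland (2006) for minimum norm interpolation. Hofmann and Mathé (2018) treat nonlinear equations whose solution is interior to the domain. These arguments compare the minimizer with a smoothed copy of $f$. In (P$_n$) the copy must be nonnegative and have exactly the right moments, even if $f$ vanishes on a complicated set. We know of no earlier norm convergence or divergence theorem for (P$_n$) with $J(f)=\infty$.

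Let $\omega(g,t)$ be the modulus of continuity of $g$, and put

$$s=m-\tfrac12,\qquad \omega_*(t)=t^{1/2}\log^{s}(e/t).$$

We prove the following for densities $f\in C^{m-1}[0,1]$.

1. If $f^{(m-1)}$ is Hölder continuous of order $\alpha\in[1/2,1]$, then $\|f_n-f\|_{L^2}=O(n^{-(m-1+\alpha)})$ (Theorem 2.1).
2. If $\omega(f^{(m-1)},t)=O(\omega_*(t))$, then $f_n\to f$ in $L^2$ (Theorem 2.2).
3. If $\omega_1$ is nondecreasing and $\omega_1(t)/\omega_*(t)\to\infty$ as $t\to0$, there is an $f$ with $\omega(f^{(m-1)},t)=O(\omega_1(t))$ and $\limsup\|f_n-f\|_{L^1}=2$ (Theorem 3.1).

Since 2 is the largest possible distance between densities, a subsequence in the third statement becomes asymptotically singular to $f$. For $m=1$ the dividing line is Lévy's modulus $\sqrt{t\log(1/t)}$.

## 2. CONVERGENCE OF THE MINIMIZER

Convergence follows once $J(f_n)=o(n^{2m})$. By duality, the moment conditions can be handled one polynomial $p$ at a time. We cut $[0,1]$ into $O(n)$ intervals on which $|p|$ is nearly log-concave, and smooth $f$ on each of them at bounded cost.

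Throughout, $n\ge\max(m,2)$ and $\Pi_n$ is the space of real polynomials of degree $\le n$. Intervals are compact and nondegenerate. For an interval $I$, let $\|\cdot\|_I$ be the maximum norm, $d_I$ the distance to the nearer end, and $J_I(g)=\int_I(g^{(m)})^2$. Put

$$[g]_I=\sup_{x\ne y\in I}\frac{|g^{(m-1)}(x)-g^{(m-1)}(y)|}{|x-y|^{1/2}},\qquad [g]=[g]_{[0,1]}.$$

The *jet* of $g$ at $x$ is $(g(x),\cdots,g^{(m-1)}(x))$. The Cauchy–Schwarz inequality and Taylor's formula give

$$[g]_I\le J_I(g)^{1/2},\qquad\text{and}\qquad |g|\le[g]_I\,d_I^s\ \text{ if the jets of $g$ vanish at both ends of $I$.}\tag{2.1}$$

Unless stated otherwise, $C$ and $c$ are positive constants depending only on $m$.

### 2.1 Background Mathematics

We collect the standard results that will be used.

**Proposition 2.1.** Let $p\in\Pi_n$ and let $I$ be an interval.

1. (Markov) $\|p'\|_I\le2n^2|I|^{-1}\|p\|_I$.
2. (Bernstein) There is $A=A(I)\ge1$ with $|p(z)|\le e^{An}\|p\|_I$ for all complex $|z|\le2$.
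3. (Jackson) The $L^2[0,1]$ distance from $g$ to $\Pi_n$ is at most $Cn^{-m}J(g)^{1/2}$ for $g\in W_m^2$, and at most $Cn^{1-m}\omega(g^{(m-1)},1/n)$ for $g\in C^{m-1}$.

**Proof.** See DeVore and Lorentz (1993). □

**Proposition 2.2.** On a fixed interval the embedding $W_m^2\subset C^{m-1}$ is compact, and for each $\eta>0$ there is $C_\eta$ with $\|g\|_{C^{m-1}}\le\eta J(g)^{1/2}+C_\eta\|g\|_{L^1}$.

**Proof.** See Adams (1975). □

**Proposition 2.3.** If $v(x,t)$ is log-concave, then so is $t\mapsto\int v(x,t)\,dx$.

**Proof.** See Prékopa (1973). □

**Proposition 2.4.** The form $\mathcal I(\mu,\nu)=\iint\log|x-y|^{-1}d\mu(x)\,d\nu(y)$ is positive semidefinite on differences of positive measures of finite energy on $[0,1]$. A finite union $E\subset[0,1]$ of intervals carries a probability measure $\mu_E$ whose potential $\int\log|x-y|^{-1}d\mu_E(y)$ equals a constant $V_E\ge0$ on $E$. If $G_E$ is $V_E$ minus this potential, then $|p|\le e^{nG_E}\|p\|_E$ for $p\in\Pi_n$.

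**Proof.** See Landkof (1972) and Ransford (1995). □

### 2.2 Rates of convergence

**Lemma 2.1.** Let $f\in C^{m-1}$ be a density.

1. Suppose that for each $p\in\Pi_n$ there is $g\ge0$ in $W_m^2$ with $J(g)\le R$ and $\int pg\ge\int pf$. Then $J(f_n)\le R$.
2. If $g\in W_m^2$ has the moments $c_0,\cdots,c_n$, then $\|g-f\|_{L^2}\le Cn^{-m}J(g)^{1/2}+Cn^{1-m}\omega(f^{(m-1)},1/n)$.

**Proof.** The moment vectors of the functions $g\ge0$ with $J(g)\le R$ form a convex subset of $\mathbb R^{n+1}$. It is closed, because a sequence bounded in $L^1$ and in $J$ is bounded in $W_m^2$. By hypothesis no hyperplane strictly separates $(c_0,\cdots,c_n)$ from this set, which proves part 1.

In part 2, $g-f$ is orthogonal to $\Pi_n$, so its norm equals its distance from $\Pi_n$. Apply Jackson's inequality to $g$ and to $f$. □

**Lemma 2.2.** Let $\lambda$ be a linear functional on $\Pi_n$ with $|\lambda(q)|\le\varepsilon|I|\,\|q\|_I$. There is $\vartheta\in C^m(\mathbb R)$, vanishing outside $I$, such that $\lambda(q)=\int q\vartheta$ on $\Pi_n$ and

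$$|\vartheta^{(i)}|\le n^C\varepsilon|I|^{-i}(d_I/|I|)^{m+1-i}\quad\text{on }I,\qquad 0\le i\le m.$$

**Proof.** We may take $I=[-1,1]$. Choose $r\in\Pi_n$ so that $\vartheta=(1-x^2)_+^{m+1}r$ represents $\lambda$. By Markov's inequality, $|r|\ge\|r\|_I/2$ on a subinterval of length $1/(2n^2)$. Hence

$$\|r\|_I^2\le n^C\int r\vartheta=n^C\lambda(r)\le2n^C\varepsilon\|r\|_I.$$

Markov's inequality then bounds the derivatives of $r$. □

**Lemma 2.3.** Let $0\ne p\in\Pi_n$. Any interval can be cut into at most $4n+1$ parts such that, in the interior of each, $w\le|p|\le e^{1/8}w$ for some positive log-concave $w$.

**Proof.** Let $V(x)=\sum|b|^{-1}\mathbf 1\{|x-a|<|b|\}$, summed over the nonreal zeros $a+ib$ with multiplicity. Then $\int V\le2n$. Since

$$(\log|x-a-ib|)''=\frac{b^2-(x-a)^2}{(b^2+(x-a)^2)^2},$$

we have $(\log|p|)''\le V^2$ away from the real zeros.

Cut at the real zeros and at the points $a\pm b$. This gives at most $2n+1$ parts, inside each of which $V$ is constant. At most $2n$ further cuts ensure $V|I|\le1$ on every part $I$. If $x_0$ is the midpoint of $I$, take $w=|p|\exp(-V^2(x-x_0)^2/2)$. □

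**Definition.** A continuous function $p$ is *tame* on $I$ if $w\le|p|\le8w$ in the interior of $I$ for some positive log-concave $w$.

A tame function does not change sign, and it is tame on every subinterval. The length $\rho$ attached to a jet in the next proof is a familiar device in nonnegative extension problems (cf. Fefferman, Israel and Luli (2017)).

**Lemma 2.4.** Let $p$ be tame on $I$, and let $F\ge0$ with $[F]_I\le K$. There is $g\ge0$ in $W_m^2(I)$, with the jets of $F$ at both ends, such that

$$J_I(g)\le CK^2,\qquad\int_Ip\,(g-F)\ge0.$$

**Proof.** If $K=0$, take $g=F$. Otherwise we may assume $K=1$. Call $g$ *matching* if it has the jets of $F$ at both ends.

*Step 1.* The function $wd_I^s$ is log-concave. By Proposition 2.3, so is

$$T(t)=\int_{d_I>t}wd_I^s\Big/\int_Iwd_I^s.$$

Choose $r$ with $T(r)=1/2$. Since $T(0)=1$, we get $T(2r)\le1/4$. Thus the set $\{r\le d_I\le2r\}$ carries at least a quarter of $\int wd_I^s$.

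This set is the union of two intervals of length $\le r$, at distance $\ge r$ from the ends. Cover each by a smooth bump of height $32(2r)^s$ and width comparable to $r$. Since $2s=2m-1$, their sum $b\ge0$ has support in the interior of $I$ and satisfies

$$J_I(b)\le C,\qquad\int|p|\,b\ge\int|p|\,d_I^s.$$

For matching $g$, put $g^\sharp=g\pm(1+J_I(g)^{1/2})b$, with the sign of $p$. Then $g^\sharp$ is matching and $J_I(g^\sharp)\le C(1+J_I(g))$. By (2.1), $\int p(g^\sharp-F)\ge0$.

*Step 2.* The matching polynomial $H$ of degree $\le2m-1$ has $J_I(H)\le C$. To see this, rescale $I$ to unit length and subtract a Taylor polynomial of $F$ of degree $m-1$, after which all the data are bounded. Hence $|H^\sharp-F|\le C_1d_I^s$. This proves the lemma when $F\ge C_1d_I^s$.

*Step 3.* For an endpoint $a$, put $\rho(a)=\max_{i<m}|F^{(i)}(a)|^{1/(s-i)}$. Suppose $|I|\le c_1\rho(a)$, where $c_1$ is a small constant, and let $j$ attain the maximum. Taylor's formula gives

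$$|F^{(j)}-F^{(j)}(a)|\le m\,c_1^{1/2}\rho(a)^{s-j},$$

so $|F^{(j)}|\ge\rho(a)^{s-j}/2$ on $I$.

By Rolle's theorem, $F,\cdots,F^{(j-1)}$ have at most $m^2$ zeros altogether. Cut $I$ at these zeros. On each part $I'$ the functions $|F^{(i)}|$, $i<j$, are monotone. Integrating each time from the end where the function is smaller, we obtain

$$F\ge\frac{\rho(a)^{s-j}}{2\,j!}\,d_{I'}^j\ge\frac{c_1^{-1/2}}{2\,m!}\,d_{I'}^s\ge C_1d_{I'}^s.$$

Apply Step 2 on each part and join the results.

*Step 4.* There remains the case $|I|>c_1\rho(a)$ at both ends. Let $I_a$ be the subinterval of length $r_a=c_1\rho(a)/2$ at the end $a$, omitting any end with $\rho(a)=0$. These subintervals are disjoint. Put $\chi_a=(1-|x-a|^m/r_a^m)_+^m$.

Since $\chi_a$ is log-concave, $p\chi_a$ is tame on $I_a$. Step 3 gives $g_a\ge0$, matching on $I_a$, with $J_{I_a}(g_a)\le C$ and $\int p\chi_a(g_a-F)\ge0$. Taylor's formula at $a$ gives $|g_a^{(i)}|\le Cr_a^{s-i}$ for $i<m$. Therefore $g=\sum_a\chi_ag_a$ is nonnegative and matching on $I$, with $J_I(g)\le C$.

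If $p\le0$, then $\int pg\ge\int pF\sum_a\chi_a\ge\int pF$. If $p\ge0$, use $g^\sharp\ge g$. □

**Lemma 2.5.** Let $F\ge0$ on $[0,1]$, with $[F]_I\le K$ whenever $|I|\le1/n$. For each $p\in\Pi_n$ there is $g\ge0$ in $W_m^2$ with $J(g)\le CnK^2$ and $\int pg\ge\int pF$.

**Proof.** Assume $p\ne0$. Refine the partition of Lemma 2.3 by the points $i/n$ and apply Lemma 2.4 on each part. The pieces join in $W_m^2$ because their jets agree. □

**Theorem 2.1.** (Rates) Let $f$ be a density with $\omega(f^{(m-1)},t)\le Kt^\alpha$, where $1/2\le\alpha\le1$. Then

$$J(f_n)\le CK^2n^{2-2\alpha},\qquad\|f_n-f\|_{L^2}\le CKn^{-(m-1+\alpha)}.$$

**Proof.** We have $[f]_I\le Kn^{1/2-\alpha}$ for $|I|\le1/n$. Apply Lemmas 2.5 and 2.1. □

**Remark.** No method based on $n$ moments has a better order on this class. Take $2n+2$ disjoint bumps of width $1/(2n+2)$ and height $cn^{-(m-1+\alpha)}$. The coefficient vectors in $[-1,1]^{2n+2}$ that annihilate $\Pi_n$ form a polytope, and a vertex has at least $n+1$ coordinates $\pm1$. For the corresponding combination $h$, the densities $1\pm h$ share their first $n$ moments, and their distance has order $n^{-(m-1+\alpha)}$.

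### 2.3 Convergence at the critical modulus

If $\omega(f^{(m-1)},t)=O(\omega_*(t))$, smoothing $f$ at the scale $e^{-Cn}$ and using Lemma 2.5 gives only $J(f_n)=O(n^{2m})$. To obtain $o(n^{2m})$, we show that so fine a scale is needed at few places.

**Lemma 2.6.** Let $U\subset[0,1]$ contain an interval $E_0$, let $A=A(E_0)$, and let $0<\theta<1$. There is a finite union of intervals $E$, with $E_0\subset E\subset U$, having the following property for all $n$ and $\delta>0$.

Let $p\in\Pi_n$ with $\|p\|_E=1$. Let $Q_1,\cdots,Q_k\subset[0,1]$ be intervals of length $\le2\delta$ at mutual distance $\ge2\delta$. Suppose each $Q_\nu$ contains a zero $z_\nu$ of $p$, and an interval $X_\nu\subset U$ of length $e^{-4An}$ on which $|p|\ge e^{\theta n/4}$. Then $k\le\theta^2n$.

**Proof.** Put $\Delta=\theta^4/(512A)$. Among the finite unions of intervals between $E_0$ and $U$, choose $E$ with $V_E$ within $\Delta$ of the infimum.

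Assume $k\ge1$, and let $\lambda$ be the uniform probability measure on $\bigcup X_\nu$. For $x\in X_\nu$, Jensen's formula on the unit disc about $x$ gives $\sum_i\log|x-z_i|^{-1}\le An$. For $y\in X_i$ with $i\ne\nu$, we have $|x-z_i|\le2|x-y|$. The uniform probability measure on one $X_\nu$ has energy $4An+3/2$. As $k\le n$,

$$\mathcal I(\lambda,\lambda)\le(5An+3/2+k\log2)/k\le8An/k.$$

Let $E'=E\cup\bigcup X_\nu$ and $\sigma=\mu_{E'}-\mu_E$. The potential of $\mu_{E'}$ is constant on $E'$, so $\mathcal I(\sigma,\sigma)=V_E-V_{E'}\le\Delta$. Proposition 2.4 now gives

$$\frac\theta4\le\int G_E\,d\lambda=V_E-V_{E'}+\mathcal I(\sigma,\lambda)\le\Delta+(8\Delta An/k)^{1/2}.$$

Since $\Delta\le\theta/8$, it follows that $k\le512\Delta An/\theta^2=\theta^2n$. □

**Theorem 2.2.** (Convergence) If $f$ is a density with $\omega(f^{(m-1)},t)=O(\omega_*(t))$, then $J(f_n)=o(n^{2m})$ and $\|f_n-f\|_{L^2}\to0$.

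**Proof.** Fix an interval $E_0\subset U=\{f>0\}$. For $0<\theta<1$, take $A$ and $E$ from Lemma 2.6. In this proof $C$ depends only on $f$ and $m$, and $n$ is large in terms of $f$, $m$ and $\theta$. Let $p\in\Pi_n$ with $\|p\|_E=1$. By Lemma 2.1 it suffices to find $g\ge0$ with

$$\int pg\ge\int pf,\qquad J(g)\le C\theta n^{2m}.\tag{2.2}$$

*Step 1: Mollification and cells.* Let $\eta$ be a smooth density supported in $(0,1)$. For small $\tau$ put $f^\tau(x)=\int f((1-\tau)x+\tau t)\eta(t)\,dt\ge0$. This does not increase the modulus of the $(m-1)$-st derivative, and $|(f^\tau)^{(m)}|\le C\omega_*(\tau)/\tau$. Hence

$$\|f^\tau-f\|_{C^{m-1}}\le C\tau^{1/3},\qquad[f^\tau]\le C\log^s(e/\tau).\tag{2.3}$$

Put $\delta=1/\lceil e^{\theta n}\rceil$ and $K=(\theta n)^s$. Let $\tilde f=f^\tau$ with $\tau=\delta^{6m+12}$, so that $[\tilde f]\le CK$.

Let $\chi(t)$ be proportional to $\int_{|t|}^1u^m(1-u)^m\,du$ on $[-1,1]$ and zero elsewhere, with $\chi(0)=1$. The functions $\chi_\nu(x)=\chi(x/\delta-\nu)$, $0\le\nu\le1/\delta$, form a $C^m$ partition of unity on $[0,1]$. Call their supports $Q_\nu\subset[0,1]$ *cells*. By Leibniz's rule,

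$$[h]_{Q_\nu}\le M\ \text{ and }\ \|h^{(i)}\|_{Q_\nu}\le M\delta^{s-i}\ (i<m)\quad\Longrightarrow\quad[\chi_\nu h]\le CM.\tag{2.4}$$

Call $Q_\nu$ *thick* if $\int\chi_\nu fp^2\ge\delta^{m+2}\|p\|_{Q_\nu}^2$, and *thin* otherwise. By Markov's inequality, $\chi_\nu p^2\ge n^{-C}\|p\|_{Q_\nu}^2$ on a subinterval $Q'$ of length $\delta n^{-3}$. For a thin cell, integration by parts against a bump on $Q'$ therefore gives

$$\min_{Q'}|f^{(i)}|\le C|Q'|^{-i-1}\int_{Q'}f\le n^C\delta^{m+1-i}\le\delta^{m-i},\qquad i<m.$$

The oscillation of $f^{(m-1)}$ on a cell is at most $CK\delta^{1/2}$. Descending from $i=m-1$, we get

$$\|f^{(i)}\|_{Q_\nu}\le CK\delta^{s-i}\quad(i<m)\qquad\text{on thin cells.}\tag{2.5}$$

*Step 2: Coarse smoothing.* Put $F=\sum\chi_\nu\Phi_\nu\ge0$, where

$$\Phi_\nu=\begin{cases}\tilde f\,(1+\delta^{m+1}p/\|p\|_{Q_\nu})&\text{if $Q_\nu$ is thick,}\\ \|f\|_{Q_\nu}&\text{if $Q_\nu$ is thin and $p>0$ on $Q_\nu$,}\\0&\text{otherwise.}\end{cases}$$

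By Markov's inequality, (2.3) and (2.5), each $h=\Phi_\nu-\tilde f$ satisfies the hypothesis of (2.4) with $M=CK$. The cells have bounded overlap, so $[F]\le CK$ and $|F-f|\le CK\delta^s$.

On a thick cell,

$$\int\chi_\nu p(\Phi_\nu-f)\ge(\delta^{2m+3}-C\delta^{2m+4})\|p\|_{Q_\nu}\ge0.$$

This integral is also nonnegative on a thin cell containing no zero of $p$. At most $3n$ thin cells contain a zero. Call such a cell *bad* if $f(x_\nu)p(x_\nu)>1$ for some $x_\nu\in Q_\nu$. Then

$$\int pF\ge\int pf-\sum_{\rm bad}\int p\chi_\nu f-6n\delta.\tag{2.6}$$

*Step 3: Bad cells.* In a bad cell, (2.5) gives $f(x_\nu)\le\delta^{1/3}$, so $p(x_\nu)\ge e^{\theta n/3}$. Also $f(x_\nu)\ge e^{-An}$. Now $f$ is Hölder continuous of order $1/3$, and $|p'|\le e^{An}$ on $[0,1]$. Hence $f>0$ and $p\ge e^{\theta n/4}$ on a subinterval of $Q_\nu$ of length $e^{-4An}$. Applying Lemma 2.6 to each residue class of $\nu$ modulo 4, we find at most $4\theta^2n$ bad cells.

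Fix a bad cell and write $p=p_1p_2$, where $p_1$ carries the zeros within $3n\delta$ of $x_\nu$. Jensen's formula gives

$$\deg p_1\le An/\log(1/(3n\delta))\le2A/\theta.$$

On $Q_\nu$ the ratio $|p_2/p_2(x_\nu)|$ lies between $(1-\frac2{3n})^n\ge\frac13$ and $(1+\frac2{3n})^n\le2$. Since $6e^{1/8}<8$, Lemma 2.3 applied to $p_1$ cuts $Q_\nu$ into at most $C/\theta$ parts on which $p$ is tame.

Let $\hat f=f^\tau$ with $\tau=e^{-4mAn}$. Then $|p(\hat f-f)|\le1$, and (2.3)–(2.5) give $[\chi_\nu\hat f]\le Cn^s$. Apply Lemma 2.4 to $\chi_\nu\hat f$ on each part. We obtain $g_\nu\ge0$ in $W_m^2$, supported in $Q_\nu$, with

$$\int pg_\nu\ge\int p\chi_\nu f-2\delta,\qquad J(g_\nu)\le C\theta^{-1}n^{2m-1}.\tag{2.7}$$

*Step 4: Conclusion.* Choose $x_0\in E$ with $|p(x_0)|=1$. Apply Lemma 2.2, on the component of $E$ containing $x_0$, to $\lambda(q)=\delta^{1/2}p(x_0)q(x_0)$. Then $\int p\vartheta=\delta^{1/2}$, and $\|\vartheta\|_{C^m}\to0$ uniformly in $p$. Since $\min_Ef>0$, we have $F+\vartheta\ge0$.

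Lemma 2.5 gives $\bar g\ge0$ with $\int p\bar g\ge\int pF+\delta^{1/2}$ and $J(\bar g)\le CnK^2$. Put $g=\bar g+\sum_{\rm bad}g_\nu$. By (2.6) and (2.7),

$$\int p(g-f)\ge\delta^{1/2}-Cn\delta\ge0,\qquad J(g)\le C\theta^{2m-1}n^{2m}+C\theta^2n\cdot\theta^{-1}n^{2m-1}.$$

This proves (2.2). □

## 3. DIVERGENCE OF THE MINIMIZER

We place a number proportional to $n$ of exponentially narrow bumps outside the support of a smooth density $f$. The minimizer reduces its roughness by widening them. If $u\in\Pi_{n/2}$ vanishes at their centres, widening increases the integral of $u^2$ near the bumps. The total integral of $u^2$ is prescribed, so its integral over the support of $f$ must decrease. With suitable parameters it decreases almost to zero, which forces the mass onto a small set near the zeros of $u$.

The formulas below adapt the Bernstein–Szegő construction of orthogonal polynomials (cf. Szegő (1975)). The variational problem in Lemma 3.1 is a form of the maximal smoothing problem of Terrell (1990), whose solution we do not need.

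### 3.1 The construction

Put $\mathcal E(\psi)=\int(\psi^{(m)})^2+\int t^2\psi$. Let $\kappa$ be its infimum over compactly supported densities in $W_m^2(\mathbb R)$.

**Lemma 3.1.**

1. We have $\kappa>0$. For each $\varepsilon>0$ there is such a density $\psi$, even and positive on $[-1,1]$, with $\mathcal E(\psi)\le(1+\varepsilon)\kappa$ and $\sigma:=\int t^2\psi\ge\kappa/3$.
2. If $g_n\ge0$ on $[-n,n]$ and $\liminf\int g_n\ge1$, then $\liminf\mathcal E(g_n)\ge\kappa$, the integrals being over $[-n,n]$.

**Proof.** A sequence with $\mathcal E\to0$ would converge weakly to a point mass, while staying bounded on $[-1,1]$ by Proposition 2.2. So $\kappa>0$.

Symmetrize a near minimizer and dilate it optimally. Neither operation increases $\mathcal E$, and afterwards $2\int t^2\psi=(2m+1)\int(\psi^{(m)})^2$, so $\int t^2\psi\ge\kappa/2$. Mixing in a small multiple of an even bump positive on $[-1,1]$ proves part 1.

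In part 2 we may assume that $\mathcal E(g_n)$ is bounded. On $n-1\le|t|\le n$ the $L^1$ norm of $g_n$ tends to zero, and by Proposition 2.2 so does its $C^{m-1}$ norm. A smooth cutoff there changes the mass by $o(1)$ and increases $\mathcal E$ by at most $o(1)$. Now normalize. □

Let $\mathcal D$ be the class of densities $((x-a)(b-x))_+^{m+1/2}P(x)$, where $0<a<b<1$ and $P$ is a polynomial positive on $[a,b]$. Fix $f\in\mathcal D$. Problem (P$_n$) commutes with affine changes of variable. Until the end of Lemma 3.4 we therefore take $[a,b]=[-1,1]$, lying in the interior of the underlying interval $T$.

Put $x(z)=(z+z^{-1})/2$ and $b_\xi(z)=(z-\xi)/(1-\xi z)$. On $z=e^{i\theta}$, the function $W=\pi|\sin\theta|f(\cos\theta)$ is an even nonnegative trigonometric polynomial. By the Fejér–Riesz theorem, $W=D(z)D(1/z)$ for a real polynomial $D$ without zeros in $|z|<1$. Moreover,

$$\int qf\,dx=\frac1{2\pi}\int_{-\pi}^{\pi}q(\cos\theta)\,W\,d\theta.$$

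Fix $\zeta\in(0,1)$ with $x(\zeta)$ interior to $T$. Constants $C_0$ depend only on $f$, $m$ and $\zeta$. Let $0<\varepsilon<1/9$ and $\rho=1-\varepsilon$. We make four choices, in this order.

**(i)** For $r<1$ put

$$h(z)=\frac{\sqrt{1-\zeta^2}}{(1-\zeta z)D(rz)},\qquad\tau(z)=(1-z^2)h(z)^2D(z)^2.$$

On the unit circle, $|h|\ge1/C_0$ and $|D(z)/D(rz)|\le2^{\deg D}$. By dominated convergence we can fix $r$ so that $\frac1{2\pi}\int|h|^2W\,d\theta\le1+\varepsilon$ and $|\tau(\zeta)-1|<\varepsilon$.

**(ii)** The Poisson kernel is positive, so we can fix $L$ with $1+2\operatorname{Re}\sum_{l=1}^L(-\rho v)^l>0$ for $|v|=1$. The rational function $S=D(z)/(D(1/z)b_\zeta(z))$ has modulus one on the circle. Hence there are $c_2,c_3>0$ such that

$$1+2\operatorname{Re}\sum_{l=1}^L(-\rho v)^lS_l(z)\ge c_2\qquad(|v|=|z|=1)\tag{3.1}$$

whenever $|S_l-S^l|\le c_3$ on the circle for all $l$. For $l\ge2$, fix such $S_l$ that are Laurent polynomials with real coefficients.

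**(iii)** Fix $\eta>0$ so that $\zeta+2\eta<1$ and, for $\xi\in[\zeta,\zeta+\eta]$, we have $|\tau(\xi)-1|<\varepsilon$ and $|b_\xi^{-1}-b_\zeta^{-1}|\le c_3$ on the circle.

**(iv)** Fix $\beta>0$, small in terms of the preceding choices. For even $n=2\ell$ put

$$k=\lfloor\beta n\rfloor,\qquad\zeta_j=\zeta+j\eta/k,\qquad y_j=x(\zeta_j)\qquad(1\le j\le k),$$

$$B=\prod_jb_{\zeta_j},\qquad\Psi=\frac{z^n}{B^2},\qquad a_j=\frac{\zeta_j^n}{B'(\zeta_j)^2},\qquad S_1=\frac{D(z)}{D(1/z)}\cdot\frac1k\sum_j\frac1{b_{\zeta_j}}.$$

From now on $C$ and $c$ may depend on all fixed parameters. Estimates are for large $n$, uniformly in $j$.

Since $|B'(\zeta_j)|\ge\prod_{i\ne j}|\zeta_i-\zeta_j|\ge(\eta/2e)^{k-1}$, we have $a_j\le e^{-cn}$ for small $\beta$. On the disc $\Delta_j=\{|z-\zeta_j|\le n^{-3}\}$, the logarithmic derivative of $(z-\zeta_j)^2\Psi$ is $O(n^2)$. Therefore

$$\Psi(z)=(1+o(1))\,a_j(z-\zeta_j)^{-2}\quad\text{on }\Delta_j.\tag{3.2}$$

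Define

$$\gamma_j=\frac{h(\zeta_j)^2}{a_j\,x'(\zeta_j)^2},\qquad v_j=\frac{2\rho}k\,a_j(1-\zeta_j^2)D(\zeta_j)^2x'(\zeta_j)^2.$$

Take $\psi$ and $\sigma$ from Lemma 3.1, and an even density $\varphi\in C_c^\infty$ with $\int t^2\varphi=\varepsilon\sigma$. Put $\Gamma=\Lambda n^{2m-1}$, where the constant $\Lambda$ will be fixed in Lemma 3.3. Define masses $M_j>0$ and widths $w_j>0$ by

$$\rho\sigma M_jw_j^2=v_j,\qquad M_j^2w_j^{-2m-1}=\Gamma.$$

Then

$$M_j,\,w_j\le e^{-cn},\qquad\frac{ca_j}n\le M_jw_j^2\le\frac{Ca_j}n,\qquad\gamma_jM_jw_j^2=\frac{2\tau(\zeta_j)}{k\sigma}.\tag{3.3}$$

Let $\varphi_j(x)=M_jw_j^{-1}\varphi((x-y_j)/w_j)$, and define $\psi_j$ from $\psi$ in the same way. The perturbed function is

$$F=f+\sum_{j=1}^k\varphi_j.$$

### 3.2 Divergence

We first construct the polynomial $u$.

**Lemma 3.2.** There is $u\in\Pi_\ell$ such that

1. $u(x)^2=(1+o(1))\gamma_j(x-y_j)^2$ for $|x-y_j|\le n^{-4}$;
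2. $\int u^2f\le2+2\varepsilon+o(1)$;
3. $\int_{\{u^2<\sqrt\varepsilon\}}f\le C_0\varepsilon^{1/4}$.

**Proof.** Put $\Omega(z)=\prod_j(1-\zeta_jz)$, $H=h/\Omega^2$ and $N=\ell-k$. Let $H_N$ be the Taylor polynomial of $H$ of degree $N$ at $0$. The formula

$$u(x(z))=\Omega(z)\Omega(1/z)\left(z^{-N}H_N(z)+z^NH_N(1/z)\right)$$

defines $u\in\Pi_\ell$, since the right side is a real Laurent polynomial of degree $\le\ell$, invariant under $z\mapsto1/z$. Note that $\Omega(z)\Omega(1/z)z^{-N}H=z^{-\ell}Bh$.

There are $R>1$ and $C$, independent of $\beta$, such that $H$ is analytic on $|z|\le R$ with $C^{-k}\le|H|\le C^k$. For small $\beta$, Cauchy's estimates give $|H_N/H-1|\le e^{-cn}$ on the closed unit disc. There $|z^NH_N(1/z)|\le2C^k$, by the maximum principle. On $|z|\le\zeta+2\eta$ this is exponentially smaller than $|z^{-N}H|$. Thus $u^2=(1+o(1))h^2/\Psi$ on $\Delta_j$, and part 1 follows from (3.2).

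On the circle, $u=2|h|\cos\Theta+o(1)$, where $\Theta(\theta)=\arg(z^\ell/(Bh))$. For small $\beta$ we have $n/4\le\Theta'\le n$ and $|\Theta''|\le Cn$. Integration by parts gives $\int|h|^2W\cos2\Theta\,d\theta\to0$, which proves part 2.

Finally, $u^2<\sqrt\varepsilon$ implies $|\cos\Theta|\le C_0\varepsilon^{1/4}$. By the bounds on $\Theta'$, this holds on a set of angles of measure at most $C_0\varepsilon^{1/4}$. Since $W$ is bounded, part 3 follows. □

Next we show that the narrow bumps $\varphi_j$ can be exchanged for the wide bumps $\psi_j$.

**Lemma 3.3.** If $\Lambda$ is large enough, then for large even $n$ there is $g\ge0$ in $W_m^2(T)$, with the moments of $F$ up to order $n$, such that

$$J_T(g)\le k\Gamma\,(J_{\mathbb R}(\psi)+\varepsilon\kappa).\tag{3.4}$$

**Proof.** On the circle put

$$G=1+2\operatorname{Re}\sum_{l=1}^L(-\rho z\Psi)^lS_l.$$

This is even in $\theta$, hence a function of $x\in[-1,1]$, and $G\ge c_2$ by (3.1). Its $i$-th derivative in $\theta$ is $O(n^i)$. Therefore $|(fG)^{(i)}(x)|\le Cn^i(1-x^2)^{m+1/2-i}$ for $i\le m$. So $fG$, extended by zero, satisfies $J_T(fG)\le C_2n^{2m}$, with $C_2$ independent of $\Lambda$.

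Fix $\Lambda\ge2C_2/(\beta\varepsilon\kappa)$, and put

$$\bar g=fG+\sum_j\psi_j,\qquad I_j=[y_j-w_j,y_j+w_j],\qquad\|q\|_*=\|q\|_{[-1,1]}+\sum_jM_j\|q\|_{I_j}.$$

We claim that

$$\Big|\int q\,(F-\bar g)\Big|\le e^{-cn}\|q\|_*\qquad(q\in\Pi_n).\tag{3.5}$$

*Bounds for $q$.* Markov's inequality and (3.3) give

$$a_j(|q(y_j)|+|q'(y_j)|)\le Cn^3w_jM_j\|q\|_{I_j}\le e^{-cn}\|q\|_*.\tag{3.6}$$

The function $q(x(z))\Psi(z)$ is regular at $0$ and bounded by $\|q\|_*$ on the circle. Its only poles in the disc are the $\zeta_j$, of order at most two. By (3.2), (3.6) and Cauchy's estimates, the coefficients of its principal parts are at most $e^{-cn}\|q\|_*$. Subtracting these parts and using the maximum principle, we get

$$|q(x(z))\Psi(z)|\le2\|q\|_*\quad\text{on }\partial\Delta_j.\tag{3.7}$$

Hence $|q(x(z))|\le C\|q\|_*/a_j$ on $\Delta_j$, and

$$|q'''(x)|\le n^C\|q\|_*/a_j\qquad\text{for }|x-y_j|\le n^{-4}.\tag{3.8}$$

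*The change on $[-1,1]$.* All our rational functions have real coefficients, so

$$\int qf(1-G)\,dx=-2\sum_{l=1}^L\frac{(-\rho)^l}{2\pi i}\oint_{|z|=1}q(x(z))\,z^{l-1}\Psi^l\,WS_l\,dz.$$

For $l\ge2$ the integrand is regular at $0$ when $n$ is large. Move the contour to the circles $\partial\Delta_j$. There (3.7) holds and $|\Psi|\le2n^6a_j\le e^{-cn}$. These terms are therefore $O(e^{-cn}\|q\|_*)$.

For $l=1$ we have $WS_1=D^2k^{-1}\sum_jb_{\zeta_j}^{-1}$, so the integrand is again regular at $0$. The function $(z-\zeta_j)^3\Psi WS_1$ is analytic and $O(a_j)$ on $\Delta_j$. Its value at $\zeta_j$ is $a_j(1-\zeta_j^2)D(\zeta_j)^2/k$. Hence $2\rho$ times the residue at $\zeta_j$ equals

$$\tfrac12v_jq''(y_j)+O\big(n^Ca_j(|q(y_j)|+|q'(y_j)|)\big).$$

By (3.6),

$$\int qf(1-G)=\tfrac12\sum_jv_jq''(y_j)+O(e^{-cn}\|q\|_*).$$

*The change at the bumps.* The functions $\psi_j$ and $\varphi_j$ have the same mass and mean. Their second moments about $y_j$ differ by $\rho\sigma M_jw_j^2=v_j$. By Taylor's formula, (3.3) and (3.8),

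$$\int q(\psi_j-\varphi_j)=\tfrac12v_jq''(y_j)+O(n^Cw_j\|q\|_*).$$

Summing over $j$ and subtracting from the preceding formula proves (3.5).

*Correction of the moments.* By the Hahn–Banach theorem, the functional in (3.5) is a sum $\lambda_0+\cdots+\lambda_k$ with

$$|\lambda_0(q)|\le e^{-cn}\|q\|_{[-1,1]},\qquad|\lambda_j(q)|\le e^{-cn}M_j\|q\|_{I_j}.$$

Represent these by $\vartheta_0,\cdots,\vartheta_k$ as in Lemma 2.2. With a smaller $c$,

$$|\vartheta_0|\le e^{-cn}(1-x^2)_+^{m+1}\le fG,\qquad|\vartheta_j|\le e^{-cn}M_jw_j^{-1}\mathbf 1_{I_j}\le\psi_j,\qquad J_T\Big(\sum_{j=0}^k\vartheta_j\Big)\le e^{-cn}.$$

Thus $g=\bar g+\sum_{j=0}^k\vartheta_j$ is nonnegative, has the moments of $F$, and satisfies $J_T(g)\le k\Gamma J_{\mathbb R}(\psi)+C_2n^{2m}+o(1)$. The choice of $\Lambda$ gives (3.4). □

**Lemma 3.4.** For large even $n$, every $g\ge0$ that has the moments of $F$ up to order $n$ and satisfies (3.4) obeys

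$$\int\min(g,F)\le C_0\varepsilon^{1/4}.$$

**Proof.** Since $u^2\in\Pi_n$, Lemma 3.2 and (3.3) give

$$\int u^2g=\int u^2F\le2+7\varepsilon.\tag{3.9}$$

The intervals $U_j=[y_j-nw_j,y_j+nw_j]$ are disjoint and lie in $T\setminus[-1,1]$. The nonnegative polynomial $q_j=u^2/(\gamma_j(x-y_j)^2)$ equals $1+o(1)$ on $U_j$. Hence $\int q_jg=\int q_jF\ge(1-o(1))M_j$. On the other hand,

$$\int_{T\setminus U_j}q_jg\le\frac{2+7\varepsilon}{\gamma_jn^2w_j^2}\le\frac{CM_j}n.$$

It follows that $g_j(t)=w_jM_j^{-1}g(y_j+w_jt)$ has mass at least $1-o(1)$ on $[-n,n]$.

Put $\sigma_j=\int_{-n}^nt^2g_j$. Lemma 3.1 gives $J_{[-n,n]}(g_j)+\sigma_j\ge\kappa-o(1)$, uniformly in $j$. By (3.4),

$$\sum_jJ_{[-n,n]}(g_j)\le J_T(g)/\Gamma\le k(\kappa+2\varepsilon\kappa-\sigma).$$

Therefore $k^{-1}\sum_j\sigma_j\ge\sigma-3\varepsilon\kappa\ge(1-9\varepsilon)\sigma$. By (3.3),

$$\sum_j\int_{U_j}u^2g=(1+o(1))\sum_j\frac{2\tau(\zeta_j)\sigma_j}{k\sigma}\ge2-21\varepsilon.$$

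Comparison with (3.9) gives $\int_{-1}^1u^2g\le28\varepsilon$. Finally,

$$\int\min(g,F)\le\varepsilon^{-1/2}\int_{-1}^1u^2g+\int_{\{u^2<\sqrt\varepsilon\}}f+\sum_jM_j\le C_0\varepsilon^{1/4}.\qquad\square$$

A category argument now produces a single density that fails for infinitely many $n$.

**Theorem 3.1.** (Divergence) Let $\omega_1$ be positive and nondecreasing on $(0,1]$, with $\omega_1(t)/\omega_*(t)\to\infty$ as $t\to0$. There is a density $f\in C^{m-1}[0,1]$ such that

$$\omega(f^{(m-1)},t)=O(\omega_1(t))\qquad\text{and}\qquad\limsup_{n\to\infty}\|f_n-f\|_{L^1}=2.$$

**Proof.** Let $X$ be the closure of $\mathcal D$ in the Banach space with norm

$$\|g\|_X=\|g\|_{C^{m-1}}+\sup_{0<t\le1}\omega(g^{(m-1)},t)/\omega_1(t).$$

This norm is dominated by the $C^m$ norm. Hence $X$ contains every $C^m$ density with compact support in $(0,1)$. Indeed, choose $(a,b)$ containing the support, divide by $((x-a)(b-x))^{m+1/2}$, approximate the quotient in $C^m[a,b]$ by positive polynomials, and normalize.

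By Baire's theorem it suffices to show that, for each $N>m$, the set

$$O_N=\{f\in X:\ \|f_n-f\|_{L^1}>2-1/N\text{ for some }n\ge N\}$$

is open and dense in $X$.

*Openness.* For fixed $n$, the minimum in (P$_n$) is a finite convex function on the interior of the moment space, hence continuous there. If moment vectors converge to an interior point, their minimizers are therefore bounded in $W_m^2$, and every weak limit solves the limiting problem. By uniqueness and Proposition 2.2 they converge uniformly. So $f\mapsto f_n$ is continuous from $X$ to $L^1$.

*Density.* Let $f\in\mathcal D$ and $0<\varepsilon<1/9$. Construct $F$ as above and transfer it back to $[0,1]$. We have

$$|\varphi_j^{(i)}|\le CM_jw_j^{-1-i}\le Cn^sw_j^{s-i},\qquad 0\le i\le m,$$

and the supports are disjoint. Put $w=\max_jw_j\le e^{-cn}$. Then $\|F-f\|_{C^{m-1}}\to0$, and

$$\omega((F-f)^{(m-1)},t)\le Cn^s\min(t,w)^{1/2}\le C\omega_*(\min(t,w)).$$

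Since $\omega_1$ is nondecreasing, $\|F-f\|_X\le o(1)+C\sup_{t\le w}\omega_*(t)/\omega_1(t)\to0$. Thus the densities $\bar F=F/\int F$ belong to $X$ and tend to $f$.

Let $\bar F_n$ be the solution of (P$_n$) for $\bar F$. By Lemma 3.3, $g=(\int F)\bar F_n$ satisfies (3.4). Lemma 3.4 then gives

$$\|\bar F_n-\bar F\|_{L^1}=2-2\int\min(\bar F_n,\bar F)\ge2-2C_0\varepsilon^{1/4}.$$

Taking $\varepsilon$ small and then $n$ large shows that $f$ lies in the closure of $O_N$. □

**Remark.** The divergence is due to the constraint $g\ge0$. Suppose that $f^{(m-1)}$ is Hölder continuous of every order below $1/2$. This includes the density of Theorem 3.1 for $\omega_1(t)=t^{1/2}\log^m(e^{2m}/t)$.

Put $\tau=n^{-C}$ with $C$ a large constant. Lemma 2.2 on $[0,1]$ gives $\vartheta$ with $\|\vartheta\|_{C^m}\to0$ such that $f^\tau+\vartheta$ has the moments $c_0,\cdots,c_n$. For large $n$, $h=(1+f^\tau+\vartheta)/2$ is a density with $[h]\le n^{o(1)}$. By Theorem 2.1, $J(h_n)\le n^{1+o(1)}$.

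The function $2h_n-1$ has the moments $c_0,\cdots,c_n$. Hence the minimizer of $J$ without the sign constraint, which is the polynomial described by Hong and Kim (1995), also has roughness at most $n^{1+o(1)}$. By Lemma 2.1 it converges to $f$ in $L^2$, with error at most $n^{1/2-m+o(1)}$.
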